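# Nested-flow formulations for the elementary shortest path problem on digraphs with small separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Elementary Shortest Path Problem (ESPP) asks for a cheapest $s$-$t$ path without repeated nodes in a digraph with $n$ nodes, $m$ arcs and costs of arbitrary sign. Taccari proved that its multicommodity-flow formulation, of size $O(nm)$, projects exactly onto the polytope of the generalized cutset inequalities. We extend this theorem to a family of *nested-flow* formulations, all with the same projection. The family has a member of size $O(w^2n\log n)$ if the treewidth is at most $w$, of size $O(wm\log^2n+w^2n\log^3n)$ if the directed treewidth is at most $w$, and of size $O(n^{3/2})$ if the underlying graph is planar or excludes a fixed minor. The first bound is optimal up to logarithmic factors when $w\ge 8$ and $n\ge w^3$: on some digraphs of treewidth at most $w$, every linear formulation that implies the generalized cutset inequalities has $\Omega(w^2n/\log w)$ inequalities.

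*Keywords:* integer programming, elementary shortest path, extended formulations, generalized cutset inequalities, splitting off, treewidth

## 1. Introduction

Let $G=(V,A)$ be a digraph with real arc costs. In the Elementary Shortest Path Problem (ESPP) one looks for a cheapest path from $s$ to $t$ that repeats no node. In the presence of negative cycles the problem is $\mathcal{NP}$-hard, and an integer program for it needs constraints that exclude subtours.

Taccari [20] compares six such programs. The strongest are the formulation with generalized cutset inequalities (*GCS*) [7, 12] and the multicommodity-flow formulation (*MCF*) of Ibrahim et al. [10]. Building on Padberg and Sung [17], he proves that the *MCF*-polytope projects exactly onto the *GCS*-polytope [20, Theorem 5]. However, *MCF* has size $O(nm)$, which is quadratic even on planar graphs, and in his experiments it exhausts the memory on a road network with 3353 nodes. We ask how large a formulation of this strength has to be.

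The closest earlier results concern the case where all nodes must be visited. The cutset inequalities then reduce to those of the forest polytope, which has formulations of size $O(n)$ on planar graphs (Williams [21]). Aprile et al. [2] obtain size $O(n^{1+\beta})$ on hereditary classes with separators of size $O(n^\beta)$, hence $O(n^{3/2})$ when a fixed minor is excluded. Their recursion relies on constant right-hand sides, and it fails when nodes are optional (Example 1). For treewidth $w$, the results of Kolman et al. [15] describe even the integer hull with size $f(w)\,n$, but for a rapidly growing $f$. On the negative side, Pelleriti and Pokutta [18] prove a nearly cubic lower bound for the spanning tree polytope of the complete graph. We know of no reduction that transfers it to the ESPP.

Our construction combines nested dissection [16] with the splitting-off theorem of Frank [9] and Jackson [11]. Splitting off is a standard tool for prize-collecting relaxations [4, 6], and variables describing a shortcut tour appear in Carr's cycle-shrink relaxation of the TSP [5]. Here, a region of the graph is replaced by shortcut arcs whose capacities are variables. One choice of these capacities serves all the remaining commodities, so none of them needs its own variables inside the region.

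Section 2 defines the resulting nested-flow formulations, of which *MCF* is the simplest. Section 3 proves that, on every digraph, each of them projects onto the *GCS*-polytope. Section 4 derives the size bounds of Table 1 for digraphs with small separators, and a nearly matching lower bound for treewidth $w\ge 8$ and $n\ge w^3$. Section 5 lists open questions.

## 2. Integer programming formulations

We follow the notation of [20]. The digraph $G$ has $n$ nodes, $m$ arcs, and no loops or parallel arcs. No arc enters $s$ or leaves $t$. We write $V_{st}:=V\setminus\{s,t\}$, and denote by $\delta^+(S)$, $\delta^-(S)$ and $A(S)$ the arcs leaving, entering and contained in $S$. For an arc set $F$, $x(F)$ is the sum of $x$ over $F$. The *size* of a formulation is its number of variables and constraints.

All formulations extend the program

$$\min \sum_{(i,j)\in A}c_{ij}x_{ij} \tag{1}$$

$$x(\delta^+(i))-x(\delta^-(i))=\begin{cases}1& i=s\\-1& i=t\\0&\text{otherwise}\end{cases}\qquad \forall i\in V \tag{2}$$

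$$x(\delta^+(i))\le 1\qquad \forall i\in V \tag{3}$$

$$x\in\{0,1\}^A. \tag{4}$$

Let $X$ be the polytope of all $x\ge0$ that satisfy (2) and (3). We abbreviate $z_k:=x(\delta^-(k))$.

### 2.1. Generalized cutset inequalities (GCS)

This formulation adds

$$x(\delta^+(S))\ge x(\delta^+(k))\qquad\forall S\subseteq V_{st},\ \forall k\in S. \tag{5}$$

Let $P_{GCS}$ be the set of all $x\in X$ satisfying (5). Its integer points are the elementary $s$-$t$ paths.

### 2.2. Multicommodity-flow formulation (MCF)

In a digraph with arc capacities $y$, the following constraints send $z_k$ units from $s$ to $k$:

$$0\le q^k\le y \tag{6}$$

$$q^k(\delta^+(i))-q^k(\delta^-(i))=\begin{cases}z_k& i=s\\-z_k& i=k\\0&\text{otherwise.}\end{cases} \tag{7}$$

*MCF* imposes them on $G$, with $y=x$, for every $k\in V_{st}$. We omit the commodity $k=t$ of [20], for which $q^t=x$ is always feasible.

If $z_k=1$ for all $k$, the commodity of a node $v$ implies every inequality (5) with $v\in S$. One can then keep the commodities of a separator, delete the separator, and treat the remaining parts independently. This is the principle behind [2], and it is not valid for the ESPP.

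**Example 1.** Let $V=\{s,t,k,v\}$ and $x_{st}=x_{sk}=x_{kv}=x_{vk}=x_{kt}=\frac12$. Then $x\in X$, the commodity $v$ can be routed, and (5) holds for every $S$ that avoids $v$. Yet for $S=\{k,v\}$ we have $x(\delta^+(S))=\frac12<1=x(\delta^+(k))$.

### 2.3. Nested-flow formulations (NF)

For $\{s,t\}\subseteq U\subseteq V$, the *shortcut digraph* $G_U=(U,A_U)$ has an arc $(i,j)$, $i\neq j$, whenever $G$ has an $i$-$j$ path with no inner node in $U$. In particular, $G_V=G$.

Let $\{s,t\}\subseteq W\subseteq U$ and $Z:=U\setminus W$. A *$Z$-walk* is a walk in $G_U$ with at least one arc, both ends in $W$, and all inner nodes in $Z$. For distinct $i,j\in W$, we have $(i,j)\in A_W$ if and only if there is a $Z$-walk from $i$ to $j$. To see this, cut a path of $G$ at its nodes in $U$, or conversely expand the arcs of the walk into paths of $G$.

Let $I$ be the set of nodes of $W$ with an arc of $A_U$ into $Z$, and $O$ the set of those with an arc from $Z$. Every arc of $A_W\setminus A_U$ goes from $I$ to $O$.

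We link capacities $y\ge 0$ on $A_U$ to capacities $y'\ge0$ on $A_W$. For each $i\in I$, introduce variables $\varphi^i\ge0$ on the arcs of $A_U$ that have their tail in $Z$ or go from $i$ to $Z$. Reading missing variables as zero, the *reduction from $U$ to $W$* is the system

$$\varphi^i(\delta^+(v))=\varphi^i(\delta^-(v))\qquad \forall i\in I,\ \forall v\in Z \tag{8}$$

$$\sum_{i\in I}\varphi^i_e\le y_e\qquad\forall e\in A_U \tag{9}$$

$$y'_{ij}\le y_{ij}+\varphi^i(\delta^-(j))\qquad\forall (i,j)\in A_W. \tag{10}$$

If $|O|<|I|$, we write this system for the reversed digraph instead, so that its flows are indexed by $O$.

A *scheme* is a rooted tree, whose vertices we call *subproblems*. Each subproblem $\tau$ has a node set $U_\tau\supseteq\{s,t\}$ and a set of commodities $K_\tau\subseteq U_\tau\setminus\{s,t\}$. We require that $U_\tau=V$ at the root, that $U_\rho\subseteq U_\tau$ for each child $\rho$ of $\tau$, and that every node of $V_{st}$ lies in exactly one set $K_\tau$.

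The formulation *NF* of a scheme adds to (1)–(4):

- capacities $y^\tau\ge0$ on $A_{U_\tau}$ for each $\tau$, with $y^\tau=x$ at the root;
- the reduction from $U_\tau$ to $U_\rho$, linking $y^\tau$ to $y^\rho$, for each child $\rho$ of each $\tau$;
- Constraints (6)–(7) on $G_{U_\tau}$, with capacities $y^\tau$, for each $\tau$ and $k\in K_\tau$.

All the added variables are continuous, and $z_k$ always refers to $x$. The scheme with a single subproblem gives *MCF*.

### 2.4. Overview

Let $m_\tau:=|A_{U_\tau}|$, and let $\mu_\rho:=\min\{|I|,|O|\}$ for the reduction from $\tau$ to its child $\rho$. Since $|I|,|O|\le m_\tau$, we have $m_\rho\le m_\tau+|I||O|\le(1+\mu_\rho)m_\tau$. After dropping void equations, this reduction has size $O((1+\mu_\rho)m_\tau)$, including the variables $y^\rho$. Hence *NF* has size $O(n+m+\sum_\tau \mathrm{cost}(\tau))$, where

$$\mathrm{cost}(\tau):=m_\tau\Big(|K_\tau|+\sum_{\rho\text{ child of }\tau}(1+\mu_\rho)\Big). \tag{11}$$

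Table 1 collects the resulting bounds.

*Table 1: Sizes of formulations with projection $P_{GCS}$. The last two rows refer to classes closed under induced subgraphs.*

| | *MCF* | *NF* |
|---|---|---|
| treewidth at most $w$ | $O(wn^2)$ | $O(w^2n\log n)$ |
| directed treewidth at most $w$ | $O(nm)$ | $O(wm\log^2n+w^2n\log^3n)$ |
| planar, or a fixed excluded minor | $O(n^2)$ | $O(n^{3/2})$ |
| separators $O(n^\beta)$, $0<\beta\le\frac12$ | $O(n^2)$ | $O(n^{1+\beta})$ |
| separators $O(n^\beta)$, $\frac12<\beta<1$ | $O(n^2)$ | $O(n^{5/2-1/(2\beta)})$ |

## 3. Polyhedral results

Let $\lambda_y(k)$ be the value of a maximum $s$-$k$ flow under capacities $y$. We first restate Taccari's theorem, with a short proof for completeness.

**Proposition 2** ([20]). *A point $x\in X$ is in $P_{GCS}$ if and only if $\lambda_x(k)\ge z_k$ for all $k\in V_{st}$.*

*Proof.* The value $\lambda_x(k)$ is the minimum of $x(\delta^-(S))$ over the sets $S$ with $k\in S$ and $s\notin S$. No arc leaves $t$, so removing $t$ from $S$ does not increase this value, and we may assume $S\subseteq V_{st}$. Then (2) gives $x(\delta^-(S))=x(\delta^+(S))$ and $z_k=x(\delta^+(k))$. □

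Next we show that a reduction cannot create connectivity.

**Proposition 3.** *The reduction from $U$ to $W$ is feasible for $y,y'\ge0$ if and only if there are nonnegatively weighted $Z$-walks such that the load on each $e\in A_U$ is at most $y_e$, and the walks from $i$ to $j$ have total weight at least $y'_{ij}$ for each $(i,j)\in A_W$. In this case $\lambda_{y'}(k)\le\lambda_y(k)$ for all $k\in W\setminus\{s,t\}$.*

*Proof.* The condition on walks is invariant under reversing all arcs, so it suffices to consider (8)–(10).

By (8), $\varphi^i$ decomposes into cycles within $Z$ and $Z$-walks that start at $i$. The walks ending at $j$ have total weight $\varphi^i(\delta^-(j))$. Add each arc $(i,j)\in A_U$ with $i,j\in W$ as a walk of weight $y_{ij}$. By (9) and (10), these walks are as required. Conversely, given the walks, let $\varphi^i$ be the load of those that start at $i$ and have an inner node. Then (8)–(10) hold.

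Finally, let $S\subseteq U$ with $k\in S$ and $s\notin S$. Each $Z$-walk from $W\setminus S$ to $W\cap S$ uses an arc entering $S$. Thus $\lambda_{y'}(k)\le y'(\delta^-(S\cap W))\le y(\delta^-(S))$, and we minimize over $S$. □

To show that no connectivity needs to be lost, we use the following known result.

**Theorem 4** (Frank [9], Jackson [11]). *Let $v$ be a node of a loopless directed multigraph in which every node has equal in-degree and out-degree. For every arc $(i,v)$ there is an arc $(v,j)$ such that replacing the two by an arc $(i,j)$ preserves the maximum number of arc-disjoint $a$-$b$ paths, for all distinct nodes $a,b\ne v$.*

A *unit flow* on $G_U$ is a nonnegative vector on $A_U$ that satisfies (2) at the nodes of $U$.

**Proposition 5.** *For every rational unit flow $y$ on $G_U$ there is a rational unit flow $y'$ on $G_W$ such that the reduction is feasible and $\lambda_{y'}(k)=\lambda_y(k)$ for all $k\in W\setminus\{s,t\}$.*

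*Proof.* Choose a positive integer $M$ with $My$ integral. Take $My_e$ copies of each $e\in A_U$ and $M$ copies of a new arc $(t,s)$. Every node now has equal in-degree and out-degree. Apply Theorem 4 at nodes of $Z$, discarding any loop that arises, until all of $Z$ is isolated. Each step keeps the degrees balanced and lowers the number of arcs, so the process ends.

The copies of $(t,s)$ are never touched, and they lie on no elementary path starting at $s$. Delete them, and let $My'_{ij}$ be the number of remaining arcs from $i$ to $j$. These arcs represent $Z$-walks that use disjoint sets of the original copies. Hence $y'$ is a unit flow on $G_W$, and the reduction is feasible by Proposition 3. Theorem 4 and Menger's theorem give $\lambda_{y'}(k)=\lambda_y(k)$. □

**Theorem 6.** *For every digraph and every scheme, the projection of the linear relaxation of NF onto the $x$-space is $P_{GCS}$.*

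*Proof.* Consider a solution of the relaxation and a node $k\in K_\tau$. By (6)–(7), $\lambda_{y^\tau}(k)\ge z_k$. The node $k$ belongs to the node set of every ancestor of $\tau$, so repeated use of Proposition 3 gives $\lambda_x(k)\ge z_k$. By Proposition 2, $x\in P_{GCS}$.

Conversely, let $x$ be a vertex of $P_{GCS}$. It is a rational unit flow. Starting at the root, use Proposition 5 to define $y^\rho$ from $y^\tau$ for each child $\rho$ of each $\tau$. All reductions are feasible, and $\lambda_{y^\tau}(k)=\lambda_x(k)\ge z_k$ for $k\in K_\tau$, so (6)–(7) are feasible too. The projection is convex and contains all vertices of $P_{GCS}$, hence it contains $P_{GCS}$. □

## 4. Size comparison

In the schemes below, a subproblem is a pair $(C,B)$ of disjoint subsets of $V_{st}$, its *core* and its *border*, with $U=C\cup B\cup\{s,t\}$. The root is $(V_{st},\emptyset)$. At a leaf we set $K=C$. At any other subproblem, $C$ is partitioned into $K$ and the cores of the children. Thus each commodity occurs once, and cores at the same depth are disjoint. Once the separators are known, the formulations can be written down in polynomial time.

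### 4.1. Undirected separators

Let $\bar G$ be the simple undirected graph underlying $G-\{s,t\}$. The arcs at $s$ and $t$ are unrestricted. We maintain the invariant that all neighbors of $C$ in $\bar G$ lie in $C\cup B$. An arc of $G_U$ with an end in $C$ is then an arc of $G$. Therefore

$$m_\tau\le 2\,|E(\bar G[C\cup B])|+2|C|+(|B|+2)^2, \tag{12}$$

and any reduction into $(C,B)$ has $I\subseteq B\cup\{s\}$, so that $\mu\le|B|+1$.

To *split* $(C,B)$, partition $C\cup B$ into sets $Y,D_1,D_2$ with no edge between $D_1$ and $D_2$. Set $K=C\cap Y$ and create the children

$$\big(C\cap D_i,\ (B\cap D_i)\cup Y\big),\qquad i=1,2.$$

The neighbors of $C\cap D_i$ lie in $D_i\cup Y$, so the invariant is preserved.

**Theorem 7.** *If $\bar G$ has treewidth at most $w$, where $w\ge1$, then $P_{GCS}$ is the projection of a formulation of size $O(w^2n\log n)$.*

*Proof.* We use two standard facts on graphs of treewidth at most $w$ (see [19]). They have at most $w$ edges per node. Moreover, for any node set $T$, they have a partition $Y,D_1,D_2$ as above with $|Y|\le w+1$ and $|D_i\cap T|\le\frac23|T|$.

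Make $(C,B)$ a leaf if $|C|\le w$. Otherwise split it with such a partition of $\bar G[C\cup B]$, taking $T=C$ at even depth and $T=B$ at odd depth. Cores shrink by a factor $\frac23$ every two levels, so the depth is $O(\log n)$. By induction, $|B|\le5(w+1)$ at even depth and $|B|\le6(w+1)$ at odd depth.

By (12), $m_\tau=O(w|C|+w^2)$. A leaf has $|C|$ commodities and $O(w^2)$ arcs. Any other subproblem has $m_\tau=O(w|C|)$, and the second factor in (11) is $O(w)$. In both cases the cost is $O(w^2|C|)$, so each level costs $O(w^2n)$. Theorem 6 completes the proof. □

A *balanced separator* of a graph with $p$ nodes is a set $Y$ in a partition $Y,D_1,D_2$ as above with $|D_1|,|D_2|\le\frac23p$.

**Theorem 8.** *Fix $0<\beta<1$ and a class of graphs, closed under induced subgraphs, whose members with $p$ nodes have balanced separators of size $O(p^\beta)$. If $\bar G$ is in the class, then $P_{GCS}$ is the projection of a formulation of size $O(n^{1+\beta})$ for $\beta\le\frac12$, and of size $O(n^{5/2-1/(2\beta)})$ for $\beta>\frac12$.*

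*Proof.* A member of the class with $p$ nodes has $O(p)$ edges [2, Section 2]. Order its nodes by listing a balanced separator first and then the two sides, each ordered recursively. In any prefix of this order, the nodes with a neighbor outside the prefix belong to the separators along one branch of the recursion. Summing a geometric series, there are at most $\gamma p^\beta$ of them, for a constant $\gamma$.

We halve the core and the border simultaneously, as in [3]. Order $\bar G[C\cup B]$ as above, and append at most two isolated dummy nodes to make $|C|$ and $|B|$ even. Slide a window of length $(|C|+|B|)/2$ from the first half of the order to the second. The number of border nodes in the window changes by at most one per step, and its first and last values add up to $|B|$. Hence some window $J$ contains half of $B$, and thus half of $C$. Discard the dummy nodes.

The two ends of $J$ determine two prefixes. Let $Y$ consist of the nodes that lie in one of these prefixes and have a neighbor outside it. Then $|Y|\le2\gamma(|C|+|B|)^\beta$, and we can split with $D_1=J\setminus Y$ and $D_2=(C\cup B)\setminus(J\cup Y)$. We do so until depth $\lfloor\log_2n\rfloor$, where all subproblems are leaves.

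Let $n_d:=n/2^d\ge1$. At depth $d$ we have $|C|\le n_d+1\le2n_d$, so leaves have cores of constant size. We claim that $|B|\le\kappa n_d^\beta$ for a constant $\kappa$. If this holds at depth $d$, the border of a child has size at most

$$\Big(\frac{\kappa+1}{2}+2\gamma(2+\kappa)^\beta\Big)n_d^\beta\le\kappa\,2^{-\beta}n_d^\beta=\kappa n_{d+1}^\beta .$$

The inequality holds for large $\kappa$ because $\beta<1$. This proves the claim.

By (11) and (12), the $2^d$ subproblems at depth $d$ have total cost

$$O\big(2^d\,n_d^\beta\,(n_d+n_d^{2\beta})\big)=O\big(n\,(n_d^\beta+n_d^{3\beta-1})\big). \tag{13}$$

For $\beta\le\frac12$ we have $3\beta-1\le\beta$, and the sum over $d$ is $O(n^{1+\beta})$.

For $\beta>\frac12$ we skip the top levels, whose shortcut digraphs may be too dense. Assume $n\ge4$, and let $d^*$ be the first depth with $n_{d^*}\le n^{1/(2\beta)}$. Make the subproblems of depth $d^*$ children of the root. Delete those of depth $1,\dots,d^*-1$, and move their commodities to the root. The result is again a scheme. Since $m=O(n)$, its root costs

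$$O\Big(n\sum_{d\le d^*}2^dn_d^\beta\Big)=O\big(n^2\,n_{d^*}^{\beta-1}\big)=O\big(n^{5/2-1/(2\beta)}\big).$$

The sum of (13) over $d\ge d^*$ is $O(n\cdot n_{d^*}^{3\beta-1})$, which has the same order. Theorem 6 applies in both cases. □

The size is subquadratic for every $\beta<1$. For planar graphs, and for graphs excluding any fixed minor, one can take $\beta=\frac12$ [1], which gives size $O(n^{3/2})$.

### 4.2. Directed separators

A reduction is small as soon as one of $I$ and $O$ is small. We can therefore also use directed treewidth [13], which is at most the treewidth and can be small on dense digraphs. We need only the following property [13, 14]. If $G$ has directed treewidth at most $w$, then every $C\subseteq V$ has a partition $Y,C_1,C_2$ with $|Y|\le w+1$, with $|C_1|,|C_2|\le\frac34|C|$, and with no arc from $C_2$ to $C_1$.

**Theorem 9.** *If $G$ has directed treewidth at most $w$, where $w\ge1$, then $P_{GCS}$ is the projection of a formulation of size $O(wm\log^2n+w^2n\log^3n)$.*

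*Proof.* Let $\ell:=\lceil\log_{4/3}n\rceil$ and $\eta:=(w+1)\ell$. Make $(C,B)$ a leaf if $|C|\le\eta$. Otherwise partition $C$ as above, set $K=Y$, and create the children $(C_1,B\cup Y)$ and $(C_2,B\cup Y)$. The depth is at most $\ell$, so all borders have size at most $\eta$.

We claim that every arc of $G_U$ with both ends in $C$ is an arc of $G$. This holds at the root. If it holds for $(C,B)$, then $G_U$ has no arc from $C_2$ to $C_1$. The reduction to the first child has $Z=C_2$, hence $O\subseteq B\cup Y\cup\{t\}$. The reduction to the second has $Z=C_1$, hence $I\subseteq B\cup Y\cup\{s\}$. New arcs go from $I$ to $O$, so the claim holds for both children.

It follows that $\mu_\rho\le\eta+1$ for all reductions, and that $m_\tau=O(|A(C)|+\eta|C|+\eta^2)$. A leaf costs $O(\eta^2|C|)$. Any other subproblem has $|C|>\eta$ and costs $O(\eta|A(C)|+\eta^2|C|)$. Each of the at most $\ell+1$ levels thus costs $O(\eta m+\eta^2n)$, and Theorem 6 completes the proof. □

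### 4.3. A lower bound

Consider a polyhedron $Q$ in $x$ and any auxiliary variables. We say that $Q$ is *at least as strong as GCS* if its projection contains all elementary $s$-$t$ paths and is contained in $P_{GCS}$. The projection need not equal $P_{GCS}$.

**Theorem 10.** *For all $w\ge8$ and $n\ge w^3$, there is a digraph with $n$ nodes, whose underlying graph has treewidth at most $w$, on which every linear description of a polyhedron at least as strong as GCS has $\Omega(w^2n/\log w)$ inequalities.*

*Proof.* We use the rectangle-covering method of Yannakakis [22]. Let $N:=\lfloor(w-2)/3\rfloor\ge2$ and $[r]:=\{1,\dots,r\}$.

Fix a tournament on $[N^3]$ whose transitive subtournaments have at most $\nu:=6\log_2N+1$ elements. It exists by the argument of Erdős and Moser [8]: for $r>\nu$, a random tournament has on average at most $N^{3r}2^{-r(r-1)/2}<1$ transitive subtournaments of size $r$.

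*The digraph.* A *block* has the nodes $f_1,\dots,f_N$, the nodes $g_1,\dots,g_N$, the nodes $h_1,\dots,h_{N^3}$, and a grid of nodes $v_{p,c}$ with rows $p\in[N^2]$ and columns $c\in[N]$. A *type* of the block is a tuple

$$\theta=(a,b,p,c)\in[N^3]\times[N]\times[N^2]\times[N].$$

To each type we associate the elementary path

$$P_\theta:\quad s,\ \ v_{N^2,c},v_{N^2-1,c},\dots,v_{p+1,c},\ \ f_b,\ h_a,\ g_c,\ \ v_{p,c+1},\dots,v_{p,N},\ \ t.$$

Its first grid segment is empty if $p=N^2$, and its second is empty if $c=N$.

A block has $2N^3+2N\le3N^3$ nodes, and $n\ge27N^3$. We can therefore take at least $n/(4N^3)$ disjoint blocks, the two nodes $s,t$, and isolated nodes up to a total of $n$. The arcs are $(s,t)$ and those of all paths $P_\theta$ in all blocks. Each block has $N^7$ types, so there are at least $nN^4/4$ types in total.

Without the nodes $f_b$ and $g_c$, a block consists of isolated nodes and a subgraph of the $N^2\times N$ grid, so it has treewidth at most $N$. Add these $2N$ nodes and $s,t$ to all its bags, and join the decompositions of the blocks. The width is at most $3N+2\le w$.

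*The inequalities.* To $\theta=(a,b,p,c)$ we associate the inequality (5) with $k_\theta=v_{p,c}$ and with the following subset of its block:

$$S_\theta=\{h_i: i=a\text{ or }i\text{ beats }a\}\cup\{f_i:i\ne b\}\cup\{g_i:i\ne c\}\cup\{v_{i,j}:i\le p,\ j\le c\}.$$

Let $\Delta(\theta,\theta')$ be the slack of $P_\theta$ in the inequality of $\theta'$. It is the number of maximal subpaths of $P_\theta$ inside $S_{\theta'}$, minus one if $P_\theta$ visits $k_{\theta'}$. The path $P_\theta$ meets $S_\theta$ only in $h_a$, so $\Delta(\theta,\theta)=1$.

For types in different blocks, $\Delta(\theta,\theta')=0$. For $\theta=(a,b,p,c)$ and $\theta'=(a',b',p',c')$ in the same block, $\Delta(\theta,\theta')=0$ in each of the following cases.

(i) $(b,p,c)=(b',p',c')$ and $h_a\notin S_{\theta'}$. Here $P_\theta$ avoids $S_{\theta'}$.

(ii) $c=c'$, $p<p'$ and $b\ne b'$. The nodes of $P_\theta$ in $S_{\theta'}$ are $v_{p',c},\dots,v_{p+1,c},f_b$, possibly followed by $h_a$. They form one subpath, which contains $k_{\theta'}$.

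(iii) $p=p'$, $c<c'$ and $h_a\in S_{\theta'}$. The nodes of $P_\theta$ in $S_{\theta'}$ are $h_a,g_c,v_{p,c+1},\dots,v_{p,c'}$, possibly preceded by $f_b$. Again they form one subpath containing $k_{\theta'}$.

*Compatible types.* Call a set $R$ of types *compatible* if $\Delta(\theta,\theta')>0$ for all $\theta,\theta'\in R$. We claim that every compatible set satisfies

$$|R|\le(\nu+1)N^2. \tag{14}$$

All types of $R$ lie in one block. For $a\ne a'$, one of the two does not beat the other. Hence, by (i), $R$ contains at most one type for each triple $(b,p,c)$.

Call a grid position $(p,c)$ *occupied* if it occurs in a type of $R$. Suppose that a row has occupied positions in the columns $c_1<\dots<c_r$. Choose a type of $R$ at each of them, with first coordinates $a_1,\dots,a_r$. For $i<j$, (iii) shows that $a_i\ne a_j$ and that $a_j$ beats $a_i$. These elements form a transitive subtournament, so $r\le\nu$. Thus at most $\nu N^2$ positions are occupied.

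Now consider a column. If it has exactly one occupied position, it carries at most $N$ types of $R$, one for each $b$. Such columns contribute at most $N^2$ types altogether. If it has two or more, then by (ii) any two of its types at different positions have the same $b$. It follows that all its types have the same $b$, so each of its occupied positions carries exactly one type. Such columns contribute at most $\nu N^2$ types. This proves (14).

*Counting inequalities.* Let $Q$ be at least as strong as *GCS*, and fix a linear description of it. For each type $\theta$, choose a point $u_\theta\in Q$ that projects to $P_\theta$. Let $F_\theta$ be the face of $Q$ on which the inequality of $\theta$ is tight. This face is nonempty, since the path consisting of the arc $(s,t)$ has slack zero.

A nonempty face is obtained by setting some inequalities of the description to equality. Since $u_\theta\notin F_\theta$, some inequality of the description is tight on all of $F_\theta$ and strict at $u_\theta$. Assign $\theta$ to one such inequality.

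If $\theta$ and $\theta'$ are assigned to the same inequality, then $u_\theta\notin F_{\theta'}$, that is, $\Delta(\theta,\theta')>0$. The types assigned to one inequality are therefore compatible. By (14), the number of inequalities is at least

$$\frac{nN^4/4}{(\nu+1)N^2}=\frac{nN^2}{24\log_2N+8}=\Omega\Big(\frac{w^2n}{\log w}\Big).\qquad\square$$

*Observation.* These digraphs have $m=O(wn)$, so on them the bound of Theorem 9 is also tight up to logarithmic factors. For $n=w^3$ the lower bound is $\Omega(m^{5/4}/\log m)$. Hence no linear strengthening of the $O(m)$-size formulations *MTZ*, *RLT* and *SF* of [20] can match *GCS* on all digraphs while keeping a nearly linear size.

## 5. Conclusions

The equivalence of *MCF* and *GCS* is the one-level case of Theorem 6. On digraphs with small undirected or directed separators, deeper schemes give the same linear programming bound with far fewer variables and constraints. For treewidth $w\ge 8$ and $n\ge w^3$, Theorems 7 and 10 determine the optimal worst-case size up to a factor $O(\log n\log w)$.

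Our bounds give no improvement over *MCF* on complete digraphs. We also do not know whether $O(n^{3/2})$ is optimal for planar digraphs, where linear size suffices if all nodes must be visited [21]. Finally, the results are analytical, and the behavior of *NF* inside a solver remains to be tested.
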